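# One Mark per Component: A Short Proof that Policy-Learn Identifies Unions of CSL Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Learn is a Subgraph GNN that chooses its node-marked subgraphs one at a time. Its main guarantee is that $\ell$ subgraphs suffice to identify a disjoint union of $\ell$ non-isomorphic Circulant Skip Links (CSL) graphs. The existing proof passes through a characterization of successful policies and imports its key step from a theorem on node-deleted graphs. We give a direct, self-contained proof with one lemma: the WL color of a marked node determines its CSL component. The lemma follows from the congruence $(a+b)^q\equiv a^q+b^q \pmod q$ for primes $q$, with no case analysis on the number of nodes or the skip length. Both networks can then be written down with a single channel.

## 1 Introduction

Marking a node lets a message-passing network separate graphs that the Weisfeiler–Leman (WL) test confuses, but marking every node in turn is expensive. Bevilacqua et al. (2024) introduced Policy-Learn, which learns a short sequence of nodes to mark. Their main theorem, the first theorem of their Section 6, says that it can identify any union of $\ell$ non-isomorphic $n$-node CSL graphs with $\ell$ marks instead of $n\ell$.

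Placing one mark in each component is easy. The substance of the theorem lies in another question: *why does a single mark reveal which CSL graph it sits in?* Consider $\mathrm{CSL}(13,5)$ and $\mathrm{CSL}(13,3)$, the running example of that paper. Their edges are the steps $\{\pm1,\pm5\}$ and $\{\pm1,\pm3\}$ modulo 13. Multiplying every step by 5 gives $\{\pm5,\pm1\}$ in the first graph and $\{\pm5,\pm2\}$ in the second. Only in the first graph is a multiplied step again an edge. We show that WL can always follow such multiplied steps, and that this one test separates every pair of non-isomorphic CSL graphs.

**Contributions.** We provide: (1) an elementary proof that one mark identifies a CSL graph, for every $n$ and every skip length; and (2) a complete proof of the identification theorem from this lemma, with explicit one-channel networks. Neither proof uses a result from the works cited below.

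## 2 Related Work

**CSL graphs and GNNs.** Murphy et al. (2019) used CSL graphs as a test of expressive power. Bevilacqua et al. (2022) separated an infinite family of pairs by following the WL colors directly. Cotta et al. (2021, Theorem 2) state that deleting one node separates all non-isomorphic pairs. Appendix B discusses their argument and recovers their statement. The simulation of WL by a GNN is due to Xu et al. (2019) and Morris et al. (2019), and our digit encoding is an instance of the idea of Xu et al.

**Multipliers in circulant graphs.** Raising to a prime power and reducing modulo that prime is a classical device. It underlies Schur's (1933) theorem on multipliers and Tijdeman's (1995) dilation theorem for tilings. The closest uses we know are by Witte Morris (2020, Lemma 2.2), for automorphisms of abelian Cayley graphs, and by Kluge (2022, Lemma 23), for the two-dimensional WL algorithm. We apply the same device to ordinary WL, on two graphs at once. WL with marked nodes has been analyzed on circulants of prime order (Kluge, 2022) and on random circulants (Verbitsky & Zhukovskii, 2023).

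The closest work is the original proof of Bevilacqua et al. (2024). We keep its selection policy, which always marks a component that has no mark yet. The rest is simplified in three ways. (i) *Dependencies:* one lemma replaces the characterization of policies, the theorem of Cotta et al., and the passage from deleted to marked nodes. (ii) *Invariant:* we read the color of one node per component instead of comparing sets of color histograms. (iii) *Networks:* selection is a matrix power followed by a threshold, and prediction returns one number whose digits list the components.

## 3 Problem Formulation

**Graphs.** Let $1\le k<n-1$ and $\gcd(k,n)=1$. The graph $\mathrm{CSL}(n,k)$ has node set $\mathbb Z_n$, and $u$ is adjacent to $u+d$ for each $d$ in the set
$$D_k=\{\pm1,\pm k\}\subseteq\mathbb Z_n .$$
It is connected, its degree is at most 4, and every element of $D_k$ is invertible modulo $n$. The family $\mathcal G_{n,\ell}$ consists of the disjoint unions of $\ell$ pairwise non-isomorphic graphs of this kind.

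**Colors.** A marking $\chi$ is the 0/1 indicator vector of the marked nodes, and $\chi_v$ marks $v$ alone. The WL colors are
$$c_0(u)=\chi(u),\qquad c_{r+1}(u)=\big(c_r(u),\ \{\!\{c_r(w):w\sim u\}\!\}\big).$$
They can be compared across graphs, and they depend only on the component of $u$ and its marking. A partition of the nodes is *stable* if any two nodes in the same class have equally many neighbors in each class. Each round splits a color class until the partition is stable, after which the partition no longer changes. On $N$ nodes, the classes of $c_N$ are therefore stable.

**Policy-Learn.** The bag initially contains the unmarked graph $G$. At each of $T$ steps, a selection network $f$ encodes every member of the bag, averages over the bag, and applies an MLP to obtain un-normalized node probabilities. A node $v$ is drawn, and the copy of $G$ marked by $\chi_v$ joins the bag. A prediction network $g$ then encodes the final bag, averages over its members and nodes, and applies an MLP.

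Each encoder adds the outputs of two branches, one for the marking and one for the node features. We set the weights of the feature branch to zero. The marking branch consists of GIN layers (Xu et al., 2019), which we use with one channel:
$$x\ \longmapsto\ \varphi\big((1+\epsilon)x+Ax\big).$$
Here $A$ is the adjacency matrix and $\varphi$ is a ReLU MLP with one hidden layer, applied entrywise. By piecewise linear interpolation, $\varphi$ can take any prescribed values on a finite set of reals.

**Objective.** We seek weights, depending only on $n$ and $\ell$, for which the output determines the isomorphism type of $G\in\mathcal G_{n,\ell}$.

## 4 Insights for the Identification Problem

We need only one fact about CSL graphs. All proofs are in Appendix A.

**Lemma 1 (One mark identifies a CSL graph).** *Mark one node in each of $\mathrm{CSL}(n,k)$ and $\mathrm{CSL}(n,k')$. If the two marked nodes have the same color $c_{2n}$, then the two graphs are isomorphic.*

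The idea is to count walks of prime length $q$ modulo $q$. Only the walks that repeat a single step $q$ times contribute. At most four of these leave any node, so for $q\ge5$ the residue gives their exact number. WL can thus follow steps multiplied by $q$ and, by iteration, steps multiplied by $k$. In $\mathrm{CSL}(n,k)$, some step multiplied by $k$ is again a step. The same must hold in the other graph, and this gives the isomorphism.

## 5 Theoretical Analysis

**Theorem 2 (Policy-Learn identifies $\mathcal G_{n,\ell}$; Bevilacqua et al., 2024).** *For all $n$ and $\ell$ there are weights of $f$ and $g$ such that, with $T=\ell$ and for all possible outcomes of the sampling, two graphs in $\mathcal G_{n,\ell}$ receive the same output if and only if they are isomorphic.*

The selection network spreads each mark over its component in $n$ layers and excludes the nodes it reaches. The prediction network computes the WL colors in $2n+1$ layers, and by Lemma 1 each marked node can then report the type of its component. The proof also allows repeated components.

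As in the original proof, the scores of $f$ are un-normalized probabilities and may vanish. The same weights work with the $\arg\max$ rule used at evaluation, however ties are broken. If the scores are instead read as softmax logits, multiplying them by $M$ makes each step choose an already marked component with probability at most $\ell e^{-M}$. Identification then fails with probability at most $\ell^2e^{-M}$.

## 6 Conclusions

The identification theorem reduces to one property of CSL graphs: a stable partition remains stable when all steps are multiplied by the skip length. This property follows from a binomial congruence, and it makes the color of one marked node a complete invariant of its component within the family.

## A Proofs

**Lemma 1 (One mark identifies a CSL graph).** *Mark one node in each of $\mathrm{CSL}(n,k)$ and $\mathrm{CSL}(n,k')$. If the two marked nodes have the same color $c_{2n}$, then the two graphs are isomorphic.*

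*Proof.* Write $D=D_k$ and $D'=D_{k'}$, and assume by symmetry that $|D|\ge|D'|$. Translations are automorphisms, so we may take the marked nodes to be the two zeros, $0$ and $0'$. On the disjoint union of the two graphs, the classes of $c_{2n}$ form a stable partition, and $\{0,0'\}$ is one of them.

Let $W$ be the space of vectors that are constant on each class. For an integer $m$, define
$$(A_mx)(u)=\sum_d x(u+md),$$
where $d$ ranges over $D$ in the first graph and over $D'$ in the second, and $u+md$ is taken in the graph containing $u$. Then $A_1$ is the adjacency matrix, and stability says that $A_1W\subseteq W$.

**Multiplying the steps.** Suppose that $A_mW\subseteq W$, and let $q\ge5$ be prime. On each graph, $A_m$ is a sum of commuting shift matrices. The mixed multinomial coefficients in its $q$-th power are divisible by $q$, so
$$A_m^{\,q}\equiv A_{qm}\pmod q .$$
Let $x$ be the indicator of a class. The entries of $A_{qm}x$ lie in $\{0,\dots,4\}$, so they are exactly the remainders modulo $q$ of the entries of $A_m^{\,q}x\in W$. Hence $A_{qm}x\in W$. These indicators span $W$, so $A_{qm}W\subseteq W$.

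By induction on the number of prime factors, $A_mW\subseteq W$ for every positive $m$ coprime to 6. One such number is $m=k+6n/\gcd(k,6)$: since $\gcd(k,n)=1$, each of 2 and 3 divides exactly one of the two summands. As $m\equiv k\pmod n$, we obtain $A_kW\subseteq W$.

**Comparing the marked nodes.** The indicator $\chi$ of $\{0,0'\}$ lies in $W$, so $A_kA_1\chi$ lies in $W$ and takes the same value at $0$ and $0'$. Since $A_1\chi$ is the indicator of $D$ in the first graph and of $D'$ in the second, this reads
$$\#\{d\in D: kd\in D\}=\#\{d\in D': kd\in D'\}.$$
The left side counts $d=1$, so some $d\in D'$ has $kd\in D'$. Thus $dD=\{\pm d,\pm kd\}\subseteq D'$. Because $d$ is invertible and $|D|\ge|D'|$, we have $dD=D'$. The map $u\mapsto du$ is therefore an isomorphism. $\square$

**Theorem 2 (Policy-Learn identifies $\mathcal G_{n,\ell}$).** *For all $n$ and $\ell$ there are weights of $f$ and $g$ such that, with $T=\ell$ and for all possible outcomes of the sampling, two graphs in $\mathcal G_{n,\ell}$ receive the same output if and only if they are isomorphic.*

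*Proof.* **Selection network.** Use $n$ layers with $\epsilon=0$ and $\varphi=\mathrm{ReLU}$. They send the zero marking to zero and $\chi_v$ to $(I+A)^n\chi_v$. The latter is at least 1 on the component of $v$ and is zero elsewhere. During selection the bag has at most $\ell$ members, so the average is at least $1/\ell$ on the marked components and zero on the others. The MLP $z\mapsto\mathrm{ReLU}(1-\ell z)$ turns it into the indicator of the unmarked components. Each step thus marks a new component, and after $\ell$ steps every component has been marked exactly once.

**Prediction network.** Use $2n+1$ layers with $\epsilon=4$. Starting from the marking $x_0$, write
$$z_r=5x_r+Ax_r,\qquad x_{r+1}=\varphi_r(z_r),\qquad r=0,\dots,2n .$$
There are finitely many possible inputs, so each $\varphi_r$ can be prescribed freely on the values that occur. Number the colors occurring in rounds $0,\dots,2n$ by $1,2,\dots$.

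We choose the $\varphi_r$ in turn so that $z_r(u)$ determines $c_r(u)$, by the same rule on all inputs. This holds for $r=0$, since $z_0(u)\ge5$ exactly when $u$ is marked. If it holds for some $r<2n$, let $\varphi_r$ output $10^i$ when $c_r(u)$ has number $i$. The coefficient of $10^i$ in $z_{r+1}(u)$ is then the number of neighbors of color $i$, which is at most 4, plus 5 if $u$ itself has color $i$. No carries occur, so the decimal digits of $z_{r+1}(u)$ determine $c_{r+1}(u)$.

Number the isomorphism types of $n$-node CSL graphs by $j=0,1,\dots$. The color $c_{2n}(u)$ tells whether $u$ is marked. If it is, the color also determines the type $j$ of its component, by Lemma 1. Let $\varphi_{2n}$ output $(\ell+1)^j$ at such a node and 0 at unmarked nodes, and let the final MLP be the identity. Since each component is marked exactly once, the output is
$$\frac{1}{n\ell(\ell+1)}\sum_j a_j\,(\ell+1)^j ,$$
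where $a_j\le\ell$ is the number of components of $G$ of type $j$. The $a_j$ are the digits of the sum in base $\ell+1$. Two outputs therefore agree exactly when all the $a_j$ agree, that is, exactly when the graphs are isomorphic. $\square$

## B Additional Expressive Power Analysis

This appendix is not needed for Theorem 2. It concerns the node-deletion result on which the original proof relies.

The argument of Cotta et al. (2021, Appendix F.4) uses the claim that, once node $0$ is deleted, the distance between nodes $1$ and $k$ changes with $k$. For shortest-path distance this can fail. In both $\mathrm{CSL}(13,3)$ and $\mathrm{CSL}(13,5)$ the distance is 2, through node $k+1$. Distance along the defining cycle does change, but WL is not told which edges form that cycle. Their statement is nevertheless correct, and it follows from the proof of Lemma 1.

**Proposition 3 (One deletion identifies a CSL graph).** *Delete one node from each of two 4-regular CSL graphs on $n$ nodes. If WL does not distinguish the resulting graphs, then the original graphs are isomorphic.*

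*Proof.* Take the deleted nodes to be $0$ and $0'$, and consider the stable WL partition of the union of the remaining graphs. By hypothesis, each class has equally many nodes in the two graphs. The former neighbors of $0$ and $0'$ are exactly the nodes of degree 3, so they form a union of classes.

Restore $0$ and $0'$ as one new class. They have equally many neighbors in each old class. Within an old class, either every node has one neighbor in $\{0,0'\}$ or no node has any. We obtain a stable partition with $\{0,0'\}$ as a class, which is all that the proof of Lemma 1 uses. $\square$
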